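# Partially Exchangeable Random Partitions with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Number the classes of a random partition of the positive integers in order of appearance, and record the class of each integer. The first elements of the classes cut this record into words, called *gaps*. The partition is *partially exchangeable of order $r$* if the probability of a finite record depends only on the $r$ letters at each end of each gap and on the total counts of words of length $r+1$ inside the gaps. Order $0$ is Pitman's partial exchangeability. Order $r$ includes the partitions generated by mixtures of Markov chains of order $r$ on a countable set.

For every $r$, given the invariant $\sigma$-field, each finite gap that reappears infinitely often is shown to be independent of the other gaps, with a distribution of product form on a set of paths of least cost. If every word seen inside a gap reappears infinitely often, this gives a unique mixture representation. The condition is automatic for $r=0$, where the result is Pitman's theorem. For $r\ge1$ it cannot be restricted to words of bounded length. When probabilities depend only on transition counts and every initial segment reappears infinitely often, the mixing variable is a substochastic matrix.

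## 1 Introduction

Kingman [10] represented the exchangeable random partitions of $\mathbb N=\{1,2,\ldots\}$ by sampling from a random probability distribution. Pitman [12] weakened exchangeability by allowing the probability of a partition of $[n]=\{1,\ldots,n\}$ to be any function $p(n_1,\ldots,n_k)$ of its class sizes in order of appearance. His main result [12, Theorem 15] is that these *partially exchangeable* partitions correspond bijectively to the laws of sequences $(P_i)$ with $P_i\ge0$ and $\sum P_i\le1$, through

$$p(n_1,\ldots,n_k)=E\Big[\prod_{i=1}^kP_i^{n_i-1}\prod_{i=1}^{k-1}(1-P_1-\cdots-P_i)\Big].\tag{1}$$

Here $P_i$ is the limiting frequency of the $i$th class.

Kerov [9] obtained this representation by computing a Martin boundary. Gnedin [7] extended it to partitions in which each class must receive a prescribed number of elements before the next can begin. Chen and Winkel [3] treated exchangeability among partitions that share an initial pattern. See Gnedin [8] for a recent account, including the theorem of Pitman and Yakubovich that a stationary partially exchangeable partition is exchangeable. In all these representations, given the parameters, later integers join established classes with fixed probabilities. This excludes serial dependence, such as arises in sampling species from a Markov chain [2].

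For sequences with values in a fixed countable set, serial dependence is covered by Diaconis and Freedman [4]. If probabilities depend only on the initial state and the transition counts, and the initial state recurs, then the sequence is a mixture of Markov chains. See also [5]. That theorem does not apply to the sequence of class numbers of a partition, because a rearrangement may destroy the order of appearance.

This paper extends Pitman's theorem to every finite length of memory. The starting point is a reading of (1): given $(P_i)$, the words between successive first elements are independent, and the $k$th has probability proportional to a product of weights $P_i$, $i\le k$. Theorem 5 shows that with memory $r$ this structure persists for all such words that recur. Weights are then attached to words of length $r+1$. Two new features appear. Class frequencies need not exist, and are replaced by limits of ratios of counts. Also, weights no longer suffice, since the words may be confined to paths of least cost. Under a recurrence condition the theorem gives a complete and unique representation. The words that do not recur are not classified here.

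The proof uses de Finetti's theorem for indicator variables, as in [12], and the switching of pieces of a path, as in [4]. The passage from symmetry to multiplicative weights is familiar from work on subshifts by Petersen and Schmidt [11] and Aaronson, Nakada and Sarig [1]. The sets of least cost are an infinite analog of the supports on the boundary of a finite exponential family; see Geiger, Meek and Sturmfels [6].

Section 2 fixes notation, and Section 3 defines partitions of order $r$. The representation is proved in Section 4. Section 5 makes it explicit for recurrent partitions whose probabilities depend only on transition counts. The examples of Section 6 show that the costs and the recurrence condition are both needed.

## 2 Preliminaries

A *word* is a finite sequence of positive integers, possibly the empty word $\emptyset$. Its length is $|u|$, and it is *over* $[k]$ if its letters are at most $k$. A *factor* is a string of consecutive letters.

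Let $\Pi$ be a partition of $\mathbb N$ with $K\le\infty$ classes, numbered by their first elements. Let $T_m$ be the number of the class of $m$. A finite or infinite sequence that arises in this way is a *type sequence*. Displaying the first occurrence of each letter gives

$$T=1\,C_1\,2\,C_2\,3\,C_3\cdots .$$

The *gap* $C_k$ is a word over $[k]$ for $k<K$. If $K<\infty$, the last gap $C_K$ is infinite. Likewise the finite type sequences are the words $x=1c_12c_2\cdots kc_k$ with $c_i$ over $[i]$. For a law $P$ of $T$, write $P(x)$ for the probability that $T$ begins with $x$.

Let $N_n(u)$ be the number of occurrences of $u$ as a factor of $T_1\cdots T_n$, with $N_n(\emptyset)=n$. Say that $u$ *recurs* if $N_n(u)\to\infty$.

Fix $r\ge0$. Call words of length $r$ *vertices* and words of length $r+1$ *edges*. An edge leads from its first $r$ letters to its last $r$ letters. Every word of length at least $r$ is then a path in this graph, the de Bruijn graph. For $r=0$ there is one vertex, and each letter is a loop.

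Let $t(u)$ be the vector counting the occurrences of each edge in $u$. The *frame* of $u$ is the pair consisting of its initial and final vertices if $|u|\ge r$, and is $u$ itself otherwise. Words with the same frame are *parallel*, written $u\parallel v$. By concatenation of paths,

$$u\parallel v\quad\Longrightarrow\quad yuz\parallel yvz\ \text{ and }\ t(yvz)-t(yuz)=t(v)-t(u).\tag{2}$$

Three standard results will be used.

*De Finetti's theorem.* An exchangeable sequence of zeros and ones has a limiting frequency $\theta$. Given $\theta$, its terms are independent Bernoulli$(\theta)$ variables.

*Lévy's extension of the Borel–Cantelli lemmas* [14, §12.15]. For events $B_j$ adapted to a filtration $(\mathcal F_j)$, the series $\sum 1_{B_j}$ and $\sum P(B_j\mid\mathcal F_{j-1})$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.

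*Ergodic decomposition* [13]. Let a countable group act measurably on a standard Borel space, with invariant $\sigma$-field $\mathcal I$ and at least one invariant law. There is an invariant measurable map $\omega\mapsto Q_\omega$ into the ergodic invariant laws which is a version of $P(\cdot\mid\mathcal I)$ for every invariant $P$. Consequently every invariant law is a unique mixture of ergodic ones.

## 3 Partitions of order $r$

Call two type sequences $x=1c_1\cdots kc_k$ and $x'=1c_1'\cdots kc_k'$ *equivalent* if

$$c_i\parallel c_i'\ \ (1\le i\le k)\qquad\text{and}\qquad\sum_it(c_i)=\sum_it(c_i').$$

Equivalent sequences have the same length.

**Definition 1** A random partition of $\mathbb N$ is *partially exchangeable of order $r$*, or simply *of order $r$*, if $P(x)=P(x')$ whenever $x$ and $x'$ are equivalent. It is *recurrent* if almost surely every finite factor of every gap recurs.

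**Proposition 2**

(i) *Order $0$ is partial exchangeability in the sense of* [12].

(ii) *A partition of order $r$ is of order $r+1$.*

(iii) *If $P(x)$ depends only on the first $r$ letters of $x$ and on $t(x)$, the partition is of order $r$. This holds for the partition generated by ties in any mixture of homogeneous Markov chains of order $r$ on a countable set.*

**Proof.** For $r=0$ all words are parallel, and $\sum t(c_i)$ lists the class sizes minus one. This gives (i). The frames and total edge counts of order $r+1$ determine those of order $r$, which gives (ii).

By (2), equivalent sequences satisfy $x\parallel x'$ and $t(x)=t(x')$. This proves the first assertion of (iii). For a Markov chain, $P(x)$ is a sum over injective assignments of states to the letters of $x$. Each term is an initial probability times a product of transition probabilities with exponents $t(x)$. □

The partition generated by such a chain is recurrent if the chain of successive $r$-tuples starts in a recurrent state.

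Equivalence is preserved by appending the same letters to both sequences. So a law is of order $r$ iff it is invariant under the countable group $\Gamma$ generated by the maps that exchange two equivalent initial segments. Below, $\mathcal I$ and the word *ergodic* refer to $\Gamma$.

A Borel injection that moves each point within its $\Gamma$-orbit agrees piecewise with elements of $\Gamma$. It therefore preserves the measure of sets under every invariant law. By (2), a sequence stays in its orbit if a factor $u$ of a gap is replaced by a parallel word $v$, and elsewhere a factor $v$ of a gap is replaced by $u$, provided the $k$th gap remains over $[k]$ for every $k$.

## 4 Representation of infinite partitions

Give each edge $e$ a *weight* $w(e)\ge0$ and a *cost* $\gamma(e)$ in some totally ordered abelian group. Extend these to words by

$$w(u)=\prod_ew(e)^{t_e(u)},\qquad\gamma(u)=\sum_et_e(u)\gamma(e).$$

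Given a frame $f_k$, consider the words over $[k]$ that have frame $f_k$ and positive weight. Let $F_k$ be the set of those of least cost. If $F_k$ is non-empty and $Z_k=\sum_{c\in F_k}w(c)$ is finite, put

$$q_k(c)=\frac{w(c)}{Z_k}\,1(c\in F_k).\tag{3}$$

**Construction 3** Choose $1\le K\le\infty$, weights, costs, and frames $f_k$ such that (3) is defined for every $k<K$. Let the gaps be independent, and let $C_k$ have distribution $q_k$ for $k<K$.

If $K<\infty$, require also that $\gamma=0$, that the edges of positive weight form a non-empty strongly connected graph over $[K]$, and that the weights leaving each vertex of this graph sum to $1$. Let $C_K$ be the Markov chain with these transition probabilities, started at a fixed vertex of the graph.

Call the resulting law *elementary*.

**Proposition 4** *Every elementary law is of order $r$. If $K=\infty$, it is recurrent iff*

$$\sum_jq_j\{c:u\text{ is a factor of }c\}=\infty\quad\text{for all }u\in\bigcup_kF_k.$$

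*If $K<\infty$, it is recurrent iff every word in $\bigcup_{k<K} F_k$ is a factor of a path in the graph of the chain.*

**Proof.** Let $k<K$, let $c_i\in F_i$ for $i\le k$, and let $(c_i')$ be an equivalent list of gaps. The lists have the same product of weights and the same total cost. Each $c_i'$ has positive weight, so $\gamma(c_i')\ge\gamma(c_i)$. Equality must then hold for every $i$. Hence $\prod q_i(c_i')=\prod q_i(c_i)$.

Summing over continuations of the last gap gives the required symmetry for sequences with fewer than $K$ classes. For sequences with $K$ classes, use instead that $C_K$ begins with a given path from its starting vertex with probability equal to the weight of that path.

A fixed word has only finitely many occurrences outside gaps. The recurrence criteria thus follow from the Borel–Cantelli lemmas and from irreducibility, respectively. □

Let $\mathcal E_r$ be the set of recurrent elementary laws.

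**Theorem 5** *Let $r\ge0$, let $\Pi$ be partially exchangeable of order $r$, and let $Q$ be its conditional law given $\mathcal I$.*

(i) *Almost surely $Q$ has the following properties. The number $K$ and the frames $f_k$ of the finite gaps are constant. Each finite gap recurs with probability $0$ or $1$. There are weights and costs, common to all $k$, such that every finite gap $C_k$ that recurs is independent of the family of all other gaps and has distribution* (3). *For such a gap,*

$$\frac{q_k(v)}{q_k(C_k)}=\lim_{n\to\infty}\frac{N_n(v)}{N_n(C_k)}\quad\text{a.s., for all }v\parallel C_k\text{ over }[k].\tag{4}$$

(ii) *If $\Pi$ is recurrent, then $Q\in\mathcal E_r$ almost surely. The formula*

$$P=\int_{\mathcal E_r}Q\,\mu(dQ)\tag{5}$$

*is a bijection between probability measures $\mu$ on $\mathcal E_r$ and laws $P$ of recurrent partitions of order $r$.*

(iii) *For $r=0$, $\Pi$ is always recurrent.*

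**Remark.** In the recurrent case the analog of (1) is

$$P(K>k,\ C_1=c_1,\ldots,C_k=c_k)=E\Big[1(K>k)\prod_{i=1}^kq_i(c_i)\Big].$$

Different weights and costs can give the same law. It is the distributions $q_k$ that are unique, and (4) recovers them from a single realization.

The proof rests on five lemmas. In them $Q$ is an ergodic law of order $r$, not assumed recurrent. The number $K$, the frames of the finite gaps, the initial vertex of an infinite gap, and the set $L$ of recurring words are invariant, hence $Q$-a.s. constant. Factors of words in $L$ belong to $L$. Only words whose letters are at most $K$ are considered.

For $u\parallel v$, say that $u\to v$ *has ratio* $\rho\in[0,\infty)$ if

$$Q(yvz)=\rho\,Q(yuz)\tag{6}$$

for every type sequence $yuz$ in which $y$ is non-empty and contains all the letters of $u$ and $v$. This condition on $y$ places $u$ inside a gap, and ensures that $yvz$ is a type sequence.

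**Lemma 6** *If $u\in L$ and $u\to v$ has ratio $\rho$, then $N_n(v)/N_n(u)\to\rho$ a.s., and $v\in L$ iff $\rho>0$.*

**Proof.** Let $b_m(u)$ be the conditional probability, given $T_1,\ldots,T_m$, that the next letters spell $u$. By (6), $b_m(v)=\rho\, b_m(u)$ once all letters of $u$ and $v$ have appeared. Apply Lévy's lemma along each residue class of $m$ modulo $\max(|u|,|v|,1)$, and add the results. Almost surely,

$$N_n(u)=(1+o(1))\sum_{m\le n}b_m(u)+O(1),$$

and the same holds for $v$. Since $N_n(u)\to\infty$, both assertions follow. □

A path is *simple* if it repeats no vertex. A *simple cycle* is a closed path with at least one edge that repeats no vertex except at its end.

**Lemma 7** *Let $u\in L$. Then $u\to v$ has a ratio in each of the following cases:*

(a) *$u$ is a vertex $a$, and $v$ is a simple cycle at $a$;*

(b) *$u$ and $v$ are distinct simple paths from $a$ to $b\ne a$.*

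**Proof.** Let $\tau$ be the first time at which all letters of $u$ and $v$ have appeared. Regard $T_{\tau+1}T_{\tau+2}\cdots$ as an infinite path. In each case we encode $T$ injectively by a pair $(\eta,\xi)$, with $\xi\in\{0,1\}^{\mathbb N}$.

In case (a), the path consists a.s. of an initial piece followed by infinitely many excursions from $a$. Put $\xi_j=1$ iff the $j$th excursion is $v$. Let $\eta$ record $T_1\cdots T_\tau$, the initial piece, and the ordered list of excursions other than $v$. Replacing an occurrence of $a$ by $v$ inserts a $1$ into $\xi$ and leaves $\eta$ fixed.

In case (b), call the occurrences of $u$ or $v$ in the path *slots*. There are a.s. infinitely many. Two slots cannot share a step. Indeed, $a$ occurs in $u$ and $v$ only at the start, so such slots would start together. And $b$ occurs only at the end, so neither word is a proper initial part of the other. It follows that changing a slot from one word to the other neither creates nor destroys any other slot. Put $\xi_j=1$ iff the $j$th slot holds $v$. Let $\eta$ record $T_1\cdots T_\tau$ and the path with every slot replaced by a blank.

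In both cases the encoding is defined on a Borel set of full measure that is stable under these replacements. Interchanging two unequal adjacent terms of $\xi$, with $\eta$ fixed, amounts to one replacement in each direction. It moves $T$ within its orbit, so it preserves $Q$. Thus $\xi$ is exchangeable given $\eta$. Its limiting frequency is invariant, hence a constant $\theta$. By de Finetti's theorem, $\xi$ is an i.i.d. Bernoulli$(\theta)$ sequence independent of $\eta$.

Now consider the bijection $yuz\omega\mapsto yvz\omega$, where $\omega$ ranges over infinite continuations. It fixes $\eta$, and acts on $\xi$ at an index $j$ determined by $y$. In case (a) it inserts a $1$ at place $j$, which multiplies measure by $\theta$. In case (b) it changes $\xi_j$ from $0$ to $1$. Here $\theta<1$ because $u\in L$, and measure is multiplied by $\theta/(1-\theta)$. □

**Lemma 8** *If $u\in L$ and $v\parallel u$, then $u\to v$ has a unique ratio $\rho(u,v)$. It is positive iff $v\in L$.*

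**Proof.** By Lemma 6 only existence needs proof. If $|u|<r$ then $v=u$, so assume that both words are paths.

Suppose first that $v\notin L$. Fix $y,z$ as in (6). Let $D_M$ be the set of sequences $yvz\omega$ such that $v$ occurs at most $M$ times in $\omega$. Let $D_{M,m}$ be the subset on which $\omega=\omega'u\omega''$ with $|\omega'|=m$. On $D_{M,m}$ the map

$$yvz\,\omega'u\omega''\longmapsto yuz\,\omega'v\omega''$$

is injective and moves points within their orbits. The new continuation has $v$ at place $m+1$, and has at most $M+2|v|$ occurrences of $v$ in all. So any sequence lies in the image for at most $M+2|v|$ values of $m$, and

$$\sum_mQ(D_{M,m})\le M+2|v|.$$

Since $u\in L$, almost every point of $D_M$ lies in infinitely many $D_{M,m}$. Therefore $Q(D_M)=0$. Letting $M\to\infty$ gives $Q(yvz)=0$, so the ratio is $0$.

Suppose now that $v\in L$. If $u$ is not simple, write $u=u'eu''$, where $e$ is a simple cycle at some vertex $a$. Both $a$ and $e$ lie in $L$. By Lemmas 6 and 7, $a\to e$ has a ratio $\theta>0$. Hence $u\to u'au''$ has ratio $1/\theta$, and $u'au''\in L$ by Lemma 6.

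Repeating this step gives a simple path $\bar u\in L$ such that $u\to\bar u$ has a positive ratio. Obtain $\bar v\in L$ from $v$ in the same way. Either $\bar u=\bar v$, or Lemmas 6 and 7 give a positive ratio for $\bar u\to\bar v$. All intermediate words use only letters of $u$ and $v$. So the ratios along $u\to\bar u\to\bar v\to v$ can be multiplied. □

**Lemma 9** *There are strictly positive weights $w$ and costs $\gamma$ such that, whenever $u\in L$ and $v\parallel u$,*

$$\gamma(v)\ge\gamma(u),\ \text{ with equality iff }v\in L,\qquad\rho(u,v)=\frac{w(v)}{w(u)}\,1(v\in L).$$

**Proof.** The key fact is the following. If $u_j\in L$ and $v_j\parallel u_j$ for $1\le j\le m$, then

$$\sum_jt(u_j)=\sum_jt(v_j)\quad\Longrightarrow\quad\prod_j\rho(u_j,v_j)=1,\ \text{ so every }v_j\in L.\tag{7}$$

To see this, choose a type sequence $x=yu_1z_1u_2\cdots z_{m-1}u_m$ with $Q(x)>0$, where $y$ is non-empty and contains all letters of the $u_j$ and $v_j$. This is possible because the $u_j$ recur. Replacing each $u_j$ by $v_j$ gives an equivalent sequence $x'$. By Lemma 8,

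$$Q(x)=Q(x')=Q(x)\prod_j\rho(u_j,v_j),$$

which proves (7).

Let $V$ be the rational vector space with the edges as a basis. For parallel $u,v\in L$, assign the value $\log\rho(u,v)$ to the vector $t(v)-t(u)$. Any rational relation among these vectors takes the form in (7), after clearing denominators and reversing the pairs with negative coefficients. Since $\rho(v,u)=1/\rho(u,v)$, the assignment extends to a rational linear map from their span to $\mathbb R$. Extend it to $V$, and let $\log w(e)$ be its value at $e$. This gives the formula for $\rho$.

Next let $H$ be the cone of non-negative rational combinations of the vectors $t(v)-t(u)$, where $u\in L$ and $v$ is any word parallel to $u$. If such a generator lies in $-H$, then (7) gives $v\in L$. Conversely, if $v\in L$, it lies in $-H$ by reversing the pair.

The image of $H$ in $G=V/(H\cap-H)$ is a convex cone that meets its negative only at $0$. By Zorn's lemma it is contained in a maximal cone $H'$ with this property. If neither $g$ nor $-g$ were in $H'$, then $H'+\mathbb Q_{\ge0}\,g$ would be a larger such cone. So $H'$ defines a total order on $G$. Let $\gamma(e)$ be the image of $e$ in $G$. This cost has the stated properties. □

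Call $L$ *irreducible* if for all $u,v\in L$ there is a word $y$ with $uyv\in L$. Let $E_0$ be the set of edges that belong to $L$.

**Lemma 10** *If $L$ is irreducible, the graph formed by $E_0$ is strongly connected, and all its paths belong to $L$.*

**Proof.** Strong connectivity is immediate. So any path in the graph is a factor of a closed path $v$ with at least one edge, based at some vertex $a$. By irreducibility there is a closed path $u_1\in L$ at $a$ with $t(u_1)\ge t(v)$. There is then a closed path $u\in L$ at $a$ that contains two disjoint copies of $u_1$.

The vector $t(u)-t(v)$ is non-negative, has the same support as $t(u)$, and has equal in-degree and out-degree at each vertex. By Euler's theorem it counts the edges of a closed path $v'$ at $a$. The path $v$ followed by $v'$ is parallel to $u$ and has the same edge counts. By (7) it lies in $L$, and so do its factors. □

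**Proof of Theorem 5.** By the ergodic decomposition, $Q$ is almost surely ergodic and of order $r$. It is almost surely recurrent if $\Pi$ is. Fix such a $Q$, and take $w$ and $\gamma$ from Lemma 9.

(i) Let $k<K$. If no word of $L$ over $[k]$ has frame $f_k$, then $C_k$ a.s. does not recur. Otherwise fix such a word $u$. By Lemma 9, $F_k$ is exactly the set of words of $L$ over $[k]$ with frame $f_k$.

Apply (6) with $y$ ending at the first occurrence of $k$, and with $z$ beginning with $k+1$. The events specified by such $y$ and $z$ generate the $\sigma$-field of the other gaps, and together with the empty event they are closed under intersection. So for every event $B$ in that $\sigma$-field, and every $v\parallel u$ over $[k]$,

$$Q(C_k=v,\,B)=\frac{w(v)}{w(u)}\,1(v\in F_k)\,Q(C_k=u,\,B).$$

Summing over $v$ shows that $Z_k<\infty$ and that $Q(C_k=v,B)=q_k(v)Q(B)$. In particular $C_k\in L$ a.s. Formula (4) follows from Lemma 6.

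(ii) Let $Q$ be recurrent. If $K=\infty$, part (i) already shows that $Q$ is elementary.

Suppose $K<\infty$. Then $L$ is a.s. the set of finite factors of $C_K$, so it is irreducible. Set $w=0$ off $E_0$ and $\gamma=0$. By Lemma 10 this leaves every $F_k$ and $q_k$ unchanged. (A word with frame $f_k$ and no edges is a factor of $C_k$, so it too belongs to $L$.)

Let $a$ be the initial vertex of $C_K$. By Lemmas 8–10, for paths $c$ in $E_0$ from $a$ to $b$,

$$Q(C_K\text{ begins with }c)=w(c)h(b)$$

for some function $h$. Here $h(a)=1$, and $h>0$ because $C_K$ visits every vertex of the graph. Summing over the next step gives $h(b)=\sum_{e:b\to b'}w(e)h(b')$. Replace $w(e)$ by $w(e)h(b')/h(b)$. This preserves ratios of weights of parallel words, and makes $C_K$ the Markov chain with transition probabilities $w$. So $Q$ is elementary.

It remains to prove that every $Q\in\mathcal E_r$ is ergodic. Let $\mathcal D(T)$ consist of

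- the number $K$, the frames of the finite gaps, and the initial vertex of any infinite gap;
- the set of recurring words;
- the numbers $\limsup_nN_n(v)/N_n(u)$, for recurring $u$ and all $v$.

These data are invariant. A recurrent ergodic law is determined by its almost sure value of $\mathcal D$. Indeed, Lemma 6 gives each $q_k$, and for $K<\infty$ the transition probabilities are the limiting transition frequencies.

Under an elementary law, $\mathcal D$ is a.s. constant. For $K=\infty$ this is Kolmogorov's zero-one law, since the last two items are unaffected by changing finitely many gaps. For $K<\infty$ it is the ergodic theorem for a finite irreducible chain. Thus almost all ergodic components of a law $Q\in\mathcal E_r$ are recurrent and have the same value of $\mathcal D$. They therefore coincide, and $Q$ is ergodic.

So $\mathcal E_r$ is precisely the Borel set of recurrent ergodic laws. The bijection (5) now follows from the uniqueness of the ergodic decomposition.

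(iii) If $r=0$, every word is parallel to $\emptyset\in L$. By Lemma 8, a word outside $L$ a.s. never occurs inside a gap. □

**Corollary 11** (Pitman [12]) *Formula* (1) *is a bijection between laws of partially exchangeable partitions and laws of $(P_i)$ with $P_i\ge0$ and $\sum P_i\le1$. The $P_i$ are the limiting class frequencies.*

**Proof.** Take $r=0$. For $Q\in\mathcal E_0$ put $P_i=\rho(\emptyset,i)$ for $i\le K$, and $P_i=0$ otherwise. By Lemma 6 these are the class frequencies. By Lemma 9, $\rho(\emptyset,c)=\prod_iP_i^{t_i(c)}$. Hence

$$q_k(c)=(1-P_1-\cdots-P_k)\prod_iP_i^{t_i(c)},$$

and an infinite gap has i.i.d. letters with distribution $(P_i)$. This gives (1) with deterministic $(P_i)$. Every such sequence arises from Construction 3, with $w(i)=P_i$, $\gamma=0$, and $K=\inf\{k:P_1+\cdots+P_k=1\}$. Now apply (5). □

## 5 Variations on a theorem of Diaconis and Freedman

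Take $r=1$. Suppose that $P(x)$ depends only on the transition counts $t(x)$ of the whole sequence, and that every initial segment recurs. Then the costs disappear, and the weights determine the distribution of the frames.

**Construction 12** Let $S$ be an irreducible non-negative matrix indexed by $[K]$, where $[\infty]=\mathbb N$, such that:

- every row except the first sums to $1$, and the first sums to at most $1$, with equality if $K<\infty$;
- from every other state, the chain $S$ reaches state $1$ with probability one;
- for each $k<K$, the chain started at $k$ has positive probability of first leaving $[k]$ at $k+1$.

A deficit in the first row is read as killing. Let the gaps be independent. For $k<K$, let $k\,C_k\,(k+1)$ be the chain started at $k$, conditioned to leave $[k]$ at $k+1$, and stopped there. If $K<\infty$, let $K\,C_K$ be the unconditioned chain. Denote this law by $M_S$.

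Let $\mathcal M$ be the set of these matrices for which $K<\infty$ or $\sum_kM_S(1\text{ occurs in }C_k)=\infty$. Write $S(x)$ for the product of the entries of $S$ along a path $x$.

**Theorem 13** *The formula $P=\int M_S\,\nu(dS)$ is a bijection between probability measures $\nu$ on $\mathcal M$ and laws such that*

$$P(x)\text{ depends only on }t(x),\text{ and a.s. every initial segment of }T\text{ recurs.}\tag{8}$$

*The random matrix $S$ is determined by the almost sure limits*

$$S(e)=\lim_nN_n(e)/N_n(1),\qquad e\text{ a closed path at }1.\tag{9}$$

**Proof.** Let $S\in\mathcal M$. If $x$ has largest letter $k$ and last letter $b$, then $M_S(x)$ is $S(x)$ times a function of $(k,b)$. So it depends only on $t(x)$.

Inserting a closed path $e$ at a visit to $1$, after all letters of $e$ have appeared, multiplies probability by $S(e)$. The letter $1$ recurs, by the definition of $\mathcal M$. The argument of Lemma 6 therefore gives (9). Every initial segment extends to a closed path with $S(e)>0$, so (8) holds.

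Suppose $S,S'\in\mathcal M$ agree on closed paths at $1$. By irreducibility they have the same support. For paths $x$ of positive weight from $j$ to $1$, the ratio $S'(x)/S(x)$ depends only on $j$. It equals $1$, since both chains reach $1$ with probability one. So $S=S'$, and (9) determines $\nu$.

Conversely, let $P$ satisfy (8). Apply the ergodic decomposition for the group that exchanges initial segments with equal transition counts. We may then assume that $K$, $L$ and the limits in Lemma 6 are $P$-a.s. constant. The ergodic components of order $1$ share these data. Hence (6) holds for $P$ itself, for $u\in L$ and with $\rho=\rho(u,v)$.

By (8), $L$ is irreducible and contains every letter of $[K]$. Take $w$ from Lemma 9 and set $w=0$ off $E_0$. By Lemma 10, $w$ is an irreducible matrix, and $L$ consists of the words of positive weight. If $K<\infty$, choose $w$ stochastic, as in the proof of Theorem 5.

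Let $x,x'\in L$ be type sequences with the same largest letter and the same last letter. For every continuation $z$,

$$P(x'zx)=P(xzx')=\frac{w(x')}{w(x)}P(xzx).$$

The first equality uses (8), and the second uses (6). Sum over those $z$ for which $x$ occurs in $zx$ only at the end. Since $x$ recurs, the result is $P(x')/w(x')=P(x)/w(x)$. Sequences outside $L$ have probability zero. Therefore

$$P(x)=w(x)h(k,b)$$

for some function $h$ of the largest and last letters of $x$.

Let $x$ end at the first occurrence of a letter. This shows that the finite gaps are independent, with $P(C_k=c)$ proportional to $w(k\,c\,(k+1))$. If $K<\infty$, then $h(K,\cdot)$ is harmonic for the irreducible stochastic matrix $w$, hence constant. So $P=M_w$.

If $K=\infty$, Lemma 6 and Fatou's lemma show that the excursions from $1$ have total weight at most $1$. Put $g(1)=1$. For $j\ne1$, let $g(j)$ be the total weight of paths from $j$ that end at their first visit to $1$. Then $g(j)>0$ by irreducibility. Prefixing a simple path from $1$ to $j$ shows that $g(j)<\infty$.

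The matrix $S_{ij}=w_{ij}g(j)/g(i)$ meets the requirements of Construction 12 and gives the same gap distributions as $w$. So $P=M_S$, and $S\in\mathcal M$ because $1$ recurs. □

The deficit in the first row of $S$ plays the role of $1-\sum P_i$ in (1). Full symmetry removes it. The next result is the analog of the proper case of Kingman's theorem. Its last sentence is the corresponding analog of the theorem of Pitman and Yakubovich discussed in [8].

**Corollary 14** *Assume* (8). *Then $\Pi$ has the law of the partition generated by a mixture of recurrent Markov chains iff $P(x)$ depends only on $t(x)$ up to relabellings that fix the letter $1$. This holds in particular if the law of $\Pi$ is invariant under deleting the integer $1$ and shifting.*

**Proof.** Necessity follows from the sum over assignments in Proposition 2.

For sufficiency, let $e_1,e_2,\ldots$ be the excursions of $T$ from $1$. Permuting the first $N$ excursions preserves the law of the partition they generate. So the relation $e_i=e_j$ defines an exchangeable partition of $\mathbb N$. By (8) it has no singletons, and by Kingman's theorem [10] its frequencies then sum to one. These frequencies are the $S(e)$, so $S$ is stochastic and recurrent.

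The partition generated by $e_1,\ldots,e_m$ has the same law as that generated by $m$ excursions drawn without replacement from the first $N$. As $N\to\infty$, these draws converge in total variation, given $T$, to independent excursions of the chain $S$. This proves sufficiency.

Finally suppose $\Pi$ is shift invariant, and let $K_n$ be the number of classes that meet $[n]$. Counting classes by their last element in $[n]$ gives

$$EK_n=\sum_{j=1}^nP(T_i\ne1\text{ for }2\le i\le j)=o(n).$$

Let $x,x'$ be type sequences of length $\ell$ whose counts agree up to a relabelling that fixes $1$. If the window $m+1,\ldots,m+\ell$ contains no first element of a class, it can be rearranged from the pattern $x$ to the pattern $x'$. This rearrangement is bijective and preserves the transition counts of $T_1\cdots T_{m+\ell}$. By shift invariance,

$$|P(x)-P(x')|\le E(K_{m+\ell}-K_m).$$

The infimum of the right side over $m$ is zero. □

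## 6 Two examples

**Example 15** *Costs are needed, and frequencies may not exist.* Take $r=1$ and $C_1=C_2=\emptyset$. Let $C_3,C_4,\ldots$ be any fixed sequence of the words $12$, $23$, $13$ in which each appears infinitely often. Give these three edges weight $1$ and cost $1$, and all other edges weight $0$. Then $F_k=\{C_k\}$, so this deterministic partition has a law in $\mathcal E_1$.

The same law cannot be obtained with $\gamma=0$. The edges $12$ and $23$ must have positive weight, so $123$ would be a possible value of every gap that equals $13$. Being a point mass, the law is not a mixture of elementary laws with $\gamma=0$ either. Moreover, the sequence of gaps can be chosen so that $N_n(1)/n$ has no limit.

**Example 16** *Recurrence of words of bounded length is not enough.* Fix $r\ge1$ and $\ell\ge1$, and put $m=2r+2\ell$. Use each letter of $[m]$ once to form words $a,b$ of length $r$ and words $c,d$ of length $\ell$. Let $u=acb$ and $v=adb$.

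Let $C_k=\emptyset$ for $k<m$. Let $(C_m,C_{m+1})$ equal $(u,v)$ or $(v,u)$, each with probability $1/2$. Let the later gaps be deterministic, with $C_k$ over $[k]$, and let them list infinitely often each one-letter word and each proper factor of $u$ or $v$, and nothing else. Then every class is infinite, and every factor of a gap with length at most $\ell$ recurs.

The edges of $u$ and $v$ form two paths from $a$ to $b$ with disjoint interiors. A path in this graph is determined by its endpoints, unless they are $a$ and $b$. So a sequence equivalent to a possible initial segment can differ from it only by exchanging the completed gaps $C_m$ and $C_{m+1}$. The partition is therefore of order $r$.

Any law of order $r$ carried by these two partitions gives them equal mass, since they lie in one orbit. Under that law $C_m$ and $C_{m+1}$ are dependent. Hence this partition is not a mixture of elementary laws, whether recurrent or not.
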